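\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{feature}{Characteristic}
\newtheorem{example}{Example}

\newcommand{\A}{\mathbb{A}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Deg}{\mathtt{Deg}}
\newcommand{\Sem}{\mathtt{S}}
\newcommand{\ind}{\mathit{indegree}}

\begin{document}
\title{Direct Aggregation on All Bipolar Weighted\\ Argumentation Graphs: Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines all semantics that are defined on every finite bipolar weighted argumentation graph, take values in a real interval, and satisfy eight of the mandatory characteristics of Mossakowski and Neuhaus. Up to a monotone change of scale, they are given by the direct aggregation formula $(I-\frac1dG)^{-1}w$, where $d>0$ is any number that is not an algebraic integer. This removes the indegree bound from their main theorem for every mandatory characteristic except Impact, with Parent Monotony under a necessary sign condition, and it adds a converse. For Impact we find a sharp spectral condition, and show that it cannot hold on all graphs together with the eight.
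\end{abstract}

\section{Introduction}

In \cite{MN16}, Mossakowski and Neuhaus evaluate arguments with initial weights $w$, whose attacks and supports are recorded in a matrix $G$. Their \emph{direct aggregation semantics} has three ingredients:
\begin{enumerate}
\item \emph{Damping.} A factor $d$ is chosen that exceeds the indegree of the graph.
\item \emph{Propagation.} The map $x\mapsto w+\frac1dGx$ is iterated. Its limit gives the acceptability degrees.
\item \emph{Change of scale.} If bounded values are wanted, the computation is transported to an open interval by a sigmoid function.
\end{enumerate}
Their main theorem \cite[Thms.~8, 9 and 11]{MN16} asserts that this semantics has a long list of desirable characteristics. The first ingredient limits its scope. If $d$ depends on the graph, then unrelated debates affect each other and Independence fails. If $d$ is fixed, then the theorem covers only graphs of indegree less than $d$.

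Later work obtains convergence under conditions on the graph \cite{AB18,P19,P21,A26}, or on all graphs by evaluating arguments differently \cite{MN18,WS26}. Iteration with sums cannot converge on all graphs \cite{MN18}. We ask which semantics, iterative or not, have the characteristics of \cite{MN16} on \emph{all} graphs.

Sections~\ref{sec:basic}--\ref{sec:char} fix the setting. Section~\ref{sec:exist} extends direct aggregation to all graphs, and Section~\ref{sec:unique} proves the converse. Section~\ref{sec:comp} discusses earlier work, and Section~\ref{sec:concl} lists limitations and open questions. Some proofs are deferred to an appendix.

The paper makes two contributions. The first is an existence theorem. If $d>0$ is not an algebraic integer, for instance $d=\frac52$, then the equation $D=w+\frac1dGD$ has exactly one solution on every graph. The resulting semantics has thirteen of the fourteen mandatory characteristics, including Independence (Theorem~\ref{thm:exist}). Here Parent Monotony carries a sign condition that is needed already in \cite{MN16}. The fourteenth, Impact, holds if every balanced strongly connected component has spectral radius below $d$, and this bound is sharp (Theorem~\ref{thm:impact}).

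The second and main contribution is that there are no other solutions (Theorem~\ref{thm:main}). For a semantics defined on all graphs, eight of the characteristics force the range to be an open interval and the semantics to be a rescaled direct aggregation with such a $d$. We do not assume summation, modularity, differentiability or uniqueness of fixed points. It follows that no semantics has all fourteen characteristics on all graphs, so the exception made for Impact is unavoidable.

\section{Basic Concepts}\label{sec:basic}

Fix an interval $\D\subseteq\R$ with nonempty interior $J$, and a \emph{neutral value} $e\in\D$. The interval may be unbounded and may contain endpoints, and $e$ may be one of them. The usual choices are $(\R,0)$, $((0,1),\frac12)$ and $([0,1],0)$. Arguments are drawn from an infinite supply.

\begin{definition}[Argumentation Graph]
A \emph{graph} is a triple $\A=\langle\mathcal A,G,w\rangle$, where $\mathcal A$ is a finite nonempty set of arguments, $G=(g_{ab})$ is an $\mathcal A\times\mathcal A$ matrix over $\{-1,0,1\}$, and $w\in\D^{\mathcal A}$. The argument $b$ \emph{supports} $a$ if $g_{ab}=1$ and \emph{attacks} $a$ if $g_{ab}=-1$. In both cases $b$ is a \emph{parent} of $a$, and there is an edge of sign $g_{ab}$ from $b$ to $a$.
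\end{definition}

\begin{definition}[Total Semantics]
A \emph{total semantics} assigns to every graph $\A$ a vector $\Deg_\A\in\D^{\mathcal A}$ of acceptability degrees.
\end{definition}

\section{Notation and auxiliary definitions}

As in \cite{MN18}, $u\prec v$ means that $u<v$, or that $u=v$ is an endpoint of $\D$. On an open interval, $\prec$ is just $<$. A \emph{source} is an argument without parents. The \emph{isolation} $\A|_b$ arises from $\A$ by deleting all edges at $b$ and giving $b$ the weight $e$.

The sign of a directed walk is the product of the signs of its edges. An edge from $b$ to $a$ is \emph{unambiguous} if every walk from $b$ to $a$ has sign $g_{ab}$. In the terms of \cite{MN16}, $b$ is then a supporter but not a detractor of $a$, or an attacker but not a backer.

We write $G_U$ for the principal submatrix on a set $U$, $|G|$ for the entrywise absolute value, and $\rho$ for the spectral radius.

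\begin{definition}[Balanced Radius]
A strongly connected component $C$ is \emph{balanced} (cf.\ \cite{Har}) if all closed walks in it are positive. Let $\beta(G)$ be the maximum of $\rho(|G_C|)$ over the balanced components $C$, or $0$ if there are none.
\end{definition}

We use the following standard results.

\begin{fact}[{\cite[Chs.~5 and 8]{HJ}}]\label{fact:matrix}
Let $B$ be a real square matrix.
\begin{enumerate}
\item $\rho(B)\le\rho(|B|)\le\max_i\sum_j|b_{ij}|$. The number $\rho(|B|)$ is an eigenvalue of $|B|$, and it does not increase on passing to a principal submatrix.
\item If $\rho(B)<1$, then $(I-B)^{-1}=\sum_{k\ge0}B^k$.
\item If $v>0$ and $|B|v<dv$ entrywise, then $\rho(|B|)<d$.
\end{enumerate}
\end{fact}
In particular, $\beta(G)$ is at most $\ind(G)$, the largest number of parents of an argument.

\begin{fact}[H\"older \cite{Hol}]\label{fact:holder}
Every Archimedean linearly ordered group has a strictly increasing homomorphism into $(\R,+)$.
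\end{fact}

\section{Characteristics of Acceptability Semantics}\label{sec:char}

\subsection{Mandatory Characteristics}

The following fourteen characteristics come from \cite[Sect.~4.1]{MN16}. We omit Stickiness, which is defined there only for support graphs over $[0,1]$. We call the first eight the \emph{core characteristics}.

\begin{feature}[Anonymity]
Isomorphisms of graphs preserve degrees.
\end{feature}
\begin{feature}[Independence]
The degrees in a graph are unchanged by forming its disjoint union with another graph.
\end{feature}
\begin{feature}[Equivalence]
Two arguments of a graph have the same degree if they have the same weight, the same multiset of degrees of supporters, and the same multiset of degrees of attackers.
\end{feature}
\begin{feature}[Conservativity]
The degree of a source is its weight.
\end{feature}
\begin{feature}[Neutrality]
If $\Deg_\A(b)=e$, then $\Deg_{\A|_b}=\Deg_\A$.
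\end{feature}
\begin{feature}[Reinforcement]
Let $a$ have the same weight, supporters and attackers in $\A$ and $\A'$. If $g_{ab}(\Deg_{\A'}(b)-\Deg_\A(b))\ge0$ for all parents $b$ of $a$, strictly for at least one, then $\Deg_\A(a)\prec\Deg_{\A'}(a)$.
\end{feature}
\begin{feature}[Neutralisation]
If an attacker and a supporter of $a$ have the same degree, then deleting their two edges to $a$ changes no degree.
\end{feature}
\begin{feature}[Continuity]
For fixed $\mathcal A$ and $G$, the degrees depend continuously on $w$.
\end{feature}

The other six are as follows.

\begin{feature}[Directionality]
Adding an edge into $a$ does not change the degree of any $x\ne a$ that is unreachable from $a$.
\end{feature}
\begin{feature}[Initial Monotony]
If $a$ and $b$ have the same row in $G$ and $w_a<w_b$, then $\Deg_\A(a)\prec\Deg_\A(b)$.
\end{feature}
\begin{feature}[Causality]
If all parents of $a$ have degree $e$, then $\Deg_\A(a)=w_a$.
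\end{feature}
\begin{feature}[Interchangeability]
If $b$ and $c$ have the same degree, then exchanging the entries $g_{ab}$ and $g_{ac}$ changes no degree.
\end{feature}
\begin{feature}[Parent Monotony]
Let $a$ have the same weight in $\A$ and $\A'$. Suppose that, in passing from $\A$ to $\A'$,
\begin{itemize}
\item $a$ loses no supporter and gains no attacker,
\item no retained supporter decreases in degree and no retained attacker increases, and
\item the new supporters have degree $\ge e$ in $\A'$, and the lost attackers have degree $\ge e$ in $\A$.
\end{itemize}
Then $\Deg_\A(a)\le\Deg_{\A'}(a)$.
\end{feature}
\begin{feature}[Impact]
Let the edge from $b$ to $a$ be unambiguous and $\Deg_\A(b)>e$. Then $\Deg_{\A|_b}(a)\prec\Deg_\A(a)$ if the edge is a support, and $\Deg_\A(a)\prec\Deg_{\A|_b}(a)$ if it is an attack.
\end{feature}

We depart from \cite{MN16} in two respects, both taken from \cite{MN18}. First, ties are tolerated at either endpoint of $\D$. This changes nothing on open intervals and makes the hypotheses of our converse weaker. Second, the third condition in Parent Monotony is missing from \cite{MN16}. Without it, direct aggregation itself violates the characteristic: an isolated argument of weight $0$ drops to degree $-1/d$ when a source of weight $-1$ starts to support it.

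\subsection{Optional Characteristics}

\begin{feature}[Linearity]
The degree of an argument is an affine function of its own weight, when everything else is fixed.
\end{feature}

We state Reverse Impact as the mirror image of Impact, which is how it is motivated in \cite{MN16}.

\begin{feature}[Reverse Impact]
If the edge from $b$ to $a$ is unambiguous and $\Deg_\A(b)<e$, then the inequalities in Impact hold in the opposite direction.
\end{feature}

\section{Total Direct Aggregation Semantics}\label{sec:exist}

\subsection{Definition of Total Direct Aggregation Semantics}

The equation $D=w+\frac1dGD$ is uniquely solvable whenever $d$ is not an eigenvalue of $G$. One number can meet this requirement for all graphs at once. Recall that an \emph{algebraic integer} is a root of a monic polynomial with integer coefficients. A rational number is an algebraic integer only if it is an integer.

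\begin{lemma}\label{lem:eigen}
Let $d>0$. The matrix $I-\frac1dG$ is invertible for every square matrix $G$ over $\{-1,0,1\}$ iff $d$ is not an algebraic integer.
\end{lemma}
\begin{proof}
The characteristic polynomial of $G$ is monic and integral, so its roots are algebraic integers. Conversely, an algebraic integer $d$ is an eigenvalue of an integral companion matrix. Let the integer $n\ge1$ bound the absolute values of its entries. Replace each entry $c$ by an $n\times n$ block whose first $|c|$ columns are filled with the sign of $c$ and whose other columns are zero. Every row of this block sums to $c$. Repeating each coordinate of an eigenvector $n$ times therefore gives an eigenvector of the new matrix with eigenvalue $d$.
\end{proof}

\begin{definition}[Total Direct Aggregation]\label{def:sem}
Let $\D$ be open, let $\sigma:\R\to\D$ be an increasing homeomorphism with $\sigma(0)=e$, and let $d>0$ not be an algebraic integer. The total semantics $\Sem^{\sigma,d}$ is
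\[
\Deg_\A=\sigma\Bigl(\bigl(I-\tfrac1dG\bigr)^{-1}\sigma^{-1}(w)\Bigr),
\]
where $\sigma$ and $\sigma^{-1}$ act entrywise.
\end{definition}

Write $\hat x=\sigma^{-1}(x)$. Then $D=\Deg_\A$ is the unique solution of
\begin{equation}\label{eq:lin}
\hat D_a=\hat w_a+\frac1d\sum_b g_{ab}\hat D_b\qquad(a\in\mathcal A).
\end{equation}
For $\ind(G)<d$, these are the degrees of the (sigmoid) direct aggregation semantics of \cite{MN16}.

\subsection{Application of Total Direct Aggregation Semantics}

Let $\sigma$ be the identity on $\R$. For rational $d$ and $w$, the degrees are rational, and Gaussian elimination computes them exactly in polynomial time \cite{Edm}.

\begin{example}\label{ex:clique}
Take $n$ arguments of weight $1$, each of which attacks all $n$. Every degree equals $d/(d+n)$. The iteration of \cite{MN16} multiplies the error by $-n/d$ at each step and diverges for $n>d$. Here $\beta(G)=0$ for every $n$.

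If all these attacks are replaced by supports, then $\beta(G)=n$ and every degree equals $d/(d-n)$. For $n>d$ this is negative. By Theorem~\ref{thm:main}, every total semantics with the core characteristics shows this counterintuitive reversal for large $n$.
\end{example}

\subsection{Properties of Total Direct Aggregation Semantics}

The next two theorems are proved in the appendix.

\begin{theorem}\label{thm:exist}
On all graphs, $\Sem^{\sigma,d}$ satisfies Characteristics 1--13, that is, all mandatory characteristics other than Impact.
\end{theorem}

The number $\beta(G)$ is an algebraic integer by Fact~\ref{fact:matrix}, so the following two cases are exhaustive.

\begin{theorem}\label{thm:impact}
Consider $\Sem^{\sigma,d}$ and a graph $\A=\langle\mathcal A,G,w\rangle$.
\begin{enumerate}
\item If $\beta(G)<d$, then Impact and Reverse Impact hold for $\A$.
\item If $\beta(G)>d$, then Impact fails for a graph obtained from $\A$ by adding one source with suitable outgoing edges.
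\end{enumerate}
Thus the graphs with $\beta(G)<d$ form the largest class that is closed under adding sources and on which $\Sem^{\sigma,d}$ satisfies Impact.
\end{theorem}

This class contains all graphs of indegree less than $d$, and also strongly connected graphs of arbitrarily large indegree and spectral radius (Example~\ref{ex:clique}). The one-graph counterpart of Impact, called Counting in \cite{AB16}, holds on all graphs. Indeed, if $a$ has the weight and the incoming edges of $a'$, plus one more supporter of degree above $e$, then $D_a>D_{a'}$ by \eqref{eq:lin}. The case of an attacker is dual.

\section{Uniqueness of Direct Aggregation Semantics}\label{sec:unique}

\begin{theorem}[Main Theorem]\label{thm:main}
For a total semantics on an interval $\D$ with neutral value $e$, the following are equivalent.
\begin{enumerate}
\item[(a)] It satisfies Anonymity, Independence, Equivalence, Conservativity, Neutrality, Reinforcement, Neutralisation and Continuity.
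\item[(b)] It satisfies Characteristics 1--13.
\item[(c)] $\D$ is open, and the semantics is $\Sem^{\sigma,d}$ for an increasing homeomorphism $\sigma:\R\to\D$ with $\sigma(0)=e$ and a number $d>0$ that is not an algebraic integer.
\end{enumerate}
In (c), $d$ is unique, and $\sigma$ is unique up to replacing it by $x\mapsto\sigma(\lambda x)$ with $\lambda>0$.
\end{theorem}

Theorem~\ref{thm:exist} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is trivial. In Sections~\ref{sec:local}--\ref{sec:scale} we fix a total semantics satisfying (a).

The idea is as follows. Neutralisation allows an acyclic graph to amplify an arbitrarily small difference between two degrees to a fixed size. If the response of an acyclic graph to its input could be changed by changing weights, we could amplify this change and feed it back into the input. We show that this contradicts Continuity. The resulting rigidity yields an addition on $\D$, with respect to which the semantics is linear.

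\subsection{The Local Rule}\label{sec:local}

Let $\M$ be the free abelian group on symbols $[x]$, $x\in\D\setminus\{e\}$, and put $[e]=0$. We think of $+[x]$ as a supporter and $-[x]$ as an attacker of degree $x$.

\begin{lemma}\label{lem:local}
There is a function $F:\D\times\M\to\D$ such that, in every graph,
\begin{equation}\label{eq:local}
\Deg_\A(a)=F\Bigl(w_a;\ \sum_b g_{ab}[\Deg_\A(b)]\Bigr).
\end{equation}
It has the following properties.
\begin{enumerate}
\item[(F1)] $F(w;0)=w$.
\item[(F2)] For fixed signs $s_1,\dots,s_m$, the value $F(w;\sum_js_j[x_j])$ is continuous in $(w,x_1,\dots,x_m)$.
\item[(F3)] If $x<y$, then $F(w;\mu+[x])\prec F(w;\mu+[y])$ and $F(w;\mu-[y])\prec F(w;\mu-[x])$.
\item[(F4)] If $x<y$ and $r\in J$, then $F(r;[x]-[y])<r<F(r;[y]-[x])$.
\end{enumerate}
\end{lemma}
\begin{proof}
For finite multisets $X,Y$ in $\D$, form the star whose centre has weight $w$, is supported by sources with weights $X$, and is attacked by sources with weights $Y$. By Anonymity, the degree of the centre is a function $F_0(w,X,Y)$. By Conservativity, the degrees of the sources are their weights.

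Let $a$ be an argument of any graph $\A$, and let $X$ and $Y$ be the multisets of degrees of its supporters and attackers. Form the disjoint union of $\A$ and the star for $(w_a,X,Y)$. By Independence and Anonymity no degree changes. Equivalence now gives $\Deg_\A(a)=F_0(w_a,X,Y)$.

Neutrality and Neutralisation, applied to stars, show that $F_0$ is unchanged when we delete an entry $e$, or delete a common entry from $X$ and $Y$. Hence $F_0$ depends only on $w$ and $\sum_{x\in X}[x]-\sum_{y\in Y}[y]\in\M$. This defines $F$. Properties (F1), (F2) and (F3) are Conservativity, Continuity and Reinforcement for stars. Property (F4) follows from (F3), since $F(r;[x]-[x])=r$ is not an endpoint.
\end{proof}

Fix $p<q$ in $J$ for the rest of the section. For $z\in J$ put
\[
z^-=F(z;[p]-[q]),\qquad z^+=F(z;[q]-[p]).
\]
By (F4), $z^-<z<z^+$.

\subsection{Circuits and Feedback}

\begin{definition}[Circuit]
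A \emph{circuit} with input $x$ and parameters $t=(t_1,\dots,t_k)$ is, inductively, an expression
\[
P(x;t)=F\Bigl(t_i;\ s_0[x]+\sum_{j=1}^ms_j[P_j(x;t)]\Bigr),
\]
where $m\ge0$, $s_0\in\{-1,0,1\}$, $s_1,\dots,s_m\in\{-1,1\}$, and the $P_j$ are circuits.
\end{definition}

Each parameter $t_i=F(t_i;0)$ is a circuit, and every circuit is continuous on $\D\times\D^k$. To \emph{attach} $P$ to an argument $a$, create a new argument of weight $t_i$, its \emph{root}. Give it an edge of sign $s_0$ from $a$ if $s_0\ne0$, and an edge of sign $s_j$ from the root of a freshly attached copy of each $P_j$. By \eqref{eq:local} and induction, the root has degree $P(\Deg(a);t)$. This remains true if edges are added from roots back to $a$.

The next lemma is the only place where we use Continuity on cyclic graphs.

\begin{lemma}[Feedback]\label{lem:feedback}
Let $\nu(x;t)=\sum_{j=1}^ms_j[P_j(x;t)]$, with signs $s_j$ and circuits $P_j$. Suppose that there is a $t^0\in\D^k$ with $\nu(x;t^0)=0$ for all $x$. Then for all $t\in\D^k$ and $z\in J$,
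\[
\begin{aligned}
F\bigl(z;\nu(y;t)-\nu(z;t)\bigr)&\le y&&\text{if }z<y<z^+,\\
F\bigl(z;\nu(y;t)-\nu(z;t)\bigr)&\ge y&&\text{if }z^-<y<z.
\end{aligned}
\]
\end{lemma}
\begin{proof}
We prove the first inequality. For the second, reverse the order and exchange $p$ with $q$ throughout.

Take an argument $a$ of weight $w$, attach every $P_j$ to it, and give $a$ the following parents:
\begin{itemize}
\item the root of $P_j$, with sign $s_j$, for each $j$;
\item a source of weight $u_j$, with sign $-s_j$, for each $j$;
\item a supporting source of weight $v$ and an attacking source of weight $p$.
\end{itemize}
The degree $Y$ of $a$ depends continuously on $(w,u,v,t)$. By \eqref{eq:local}, it is a fixed point of
\[
H(x)=F\Bigl(w;\ \sum_js_j\bigl([P_j(x;t)]-[u_j]\bigr)+[v]-[p]\Bigr).
\]
The map $H$ may have other fixed points, so we first locate $Y$.

\emph{Step 1.} Fix $z$, and set $v=p$ and $u_j=P_j(z;t)$. Then $Y$ is a continuous function of $(w,t)$, and
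\[
H(x)=F\bigl(w;\nu(x;t)-\nu(z;t)\bigr).
\]
In particular $H(z)=w$, so $Y\ne z$ whenever $w\ne z$. At $t=t^0$ the map $H$ is constant, and $Y=w$. The set $\{(w,t):w>z\}$ is connected, so $Y>z$ on all of it. Likewise $Y<z$ whenever $w<z$. By continuity, $Y=z$ at $w=z$, for every $t$.

\emph{Step 2.} Suppose that the inequality fails for some $t$ and $y\in(z,z^+)$. At $w=z$ we then have
\[
Y<y,\qquad H(y)>y,\qquad F(w;[q]-[p])>y.
\]
Fix $w>z$ so close to $z$ that these three inequalities persist. By Step~1, also $Y>z$ and $H(z)>z$.

\emph{Step 3.} Keep $w$ and $t$ fixed. Move $v$ linearly from $p$ to $q$. At the same time, move $u_j$ linearly from $P_j(z;t)$ to
\[
\min_{x\in[z,y]}P_j(x;t)\quad\text{if }s_j=1,\qquad\qquad
\max_{x\in[z,y]}P_j(x;t)\quad\text{if }s_j=-1.
\]
These moves only strengthen supporters and weaken attackers, so by (F3) no value of $H$ decreases. Hence $H(z)>z$ and $H(y)>y$ along the whole path. The fixed point $Y$ moves continuously and can meet neither $z$ nor $y$, so it stays in $(z,y)$.

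At the end of the path, let $x\in[z,y]$. Replacing each $u_j$ by $P_j(x;t)$ cannot increase $H(x)$, so $H(x)\ge F(w;[q]-[p])>y$. Taking $x=Y$ gives $Y>y$, a contradiction.
\end{proof}

The conclusion of the next lemma is known in universal algebra as the \emph{term condition} \cite{FM}.

\begin{lemma}[Rigidity]\label{lem:term}
Let $P$ be a circuit and $t,t'\in\D^k$. If $P(x;t)=P(x;t')$ for one $x\in J$, then this holds for all $x\in\D$.
\end{lemma}
\begin{proof}
The set $E=\{x\in J:P(x;t)=P(x;t')\}$ is nonempty and closed in $J$. We show that $z\in E$ implies $(z^-,z^+)\subseteq E$. Then $E$ is open, so $E=J$, and continuity extends the equality to $\D$.

Suppose that $z\in E$ and $y\in(z^-,z^+)\setminus E$. Put $\alpha=P(y;t)$ and $\alpha'=P(y;t')$. Exchanging $t$ and $t'$ if necessary, assume $\alpha>\alpha'$. Define
\[
r_0=p,\qquad r_{i+1}=F(r_i;[\alpha]-[\alpha']).
\]
By (F2) and (F4), the function $r\mapsto F(r;[\alpha]-[\alpha'])-r$ has a positive minimum on $[p,q]$. Hence $r_n>q$ for some $n$.

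For two independent parameter vectors $\tau,\tau'$, put
\[
\nu(x;\tau,\tau')=\sum_{i=0}^{n-1}\Bigl(\bigl[F(r_i;[P(x;\tau)]-[\alpha'])\bigr]-\bigl[F(r_i;[P(x;\tau')]-[\alpha'])\bigr]\Bigr).
\]
This is a signed sum of circuits, with the $r_i$ and $\alpha'$ as further parameters. It vanishes for all $x$ when $\tau=\tau'$, so Lemma~\ref{lem:feedback} applies to both $\nu$ and $-\nu$. Since $z\in E$, we have $\nu(z;t,t')=0$. At $y$ the sum telescopes:
\[
\nu(y;t,t')=\sum_{i=0}^{n-1}\bigl([r_{i+1}]-[r_i]\bigr)=[r_n]-[p].
\]
If $y>z$, then Lemma~\ref{lem:feedback} for $\nu$ and (F3) give $y\ge F(z;[r_n]-[p])\ge z^+$. If $y<z$, then Lemma~\ref{lem:feedback} for $-\nu$ and (F3) give $y\le F(z;[p]-[r_n])\le z^-$. Both contradict the choice of $y$.
\end{proof}

\subsection{Recovering the Scale and the Damping Factor}\label{sec:scale}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to derive (c) from (a) and to prove uniqueness.

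\emph{Step 1: $\D$ is open.} For $z\in J$ consider the circuit
\[
Q_z(x;r)=F\bigl(z;\ [F(r;[x]-[z])]-[r]\bigr).
\]
We have $Q_z(z;r)=z$ for every $r\in\D$. By Lemma~\ref{lem:term},
\begin{equation}\label{eq:Q}
Q_z(x;r)\text{ does not depend on }r.
\end{equation}
Take $x>z$. Two applications of (F4) give $Q_z(x;z)>z$. If $\D$ had a maximum $r$, then $F(r;[x]-[z])=r$ by (F1) and (F3), and so $Q_z(x;r)=z$. This contradicts \eqref{eq:Q}. A minimum is excluded in the same way, using $x<z$. Thus $\D=J$. In particular $e\in J$, and the inequalities in (F3) are strict.

\emph{Step 2: $\M$ acts on $\D$.} Put $T_\mu(w)=F(w;\mu)$. Given $\mu=\sum_{j=1}^ms_j[x_j]$, a sign $s$ and $w\in\D$, consider the circuit
\[
F\Bigl(t_0;\ s[x]+\sum_{j=1}^ms_j[t_j]\Bigr)
\]
at the parameter vectors $(w,x_1,\dots,x_m)$ and $(T_\mu(w),e,\dots,e)$. At $x=e$ both give $T_\mu(w)$. By Lemma~\ref{lem:term} they agree for all $x$, that is, $T_{\mu+s[x]}=T_{s[x]}\circ T_\mu$. Induction on the number of terms of $\mu'$ gives
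\[
T_{\mu+\mu'}=T_{\mu'}\circ T_\mu\qquad(\mu,\mu'\in\M).
\]
By (F1) and (F2), this is an action of $\M$ by homeomorphisms.

\emph{Step 3: the action is by translations.} The orbit of $w$ contains $\{F(w;[x]):x\in\D\}$, which is an open interval around $w$ by (F1)--(F3). So all orbits are open, and since $\D$ is connected there is only one. As $\M$ is abelian, a map $T_\mu$ that fixes one point fixes its whole orbit and is the identity. A decreasing homeomorphism of $\D$ has a fixed point and is not the identity. Hence every $T_\mu$ is increasing.

The map $\mu\mapsto T_\mu(e)$ identifies $\D$ with the quotient of $\M$ by the stabiliser of $e$. This makes $\D$ an abelian group with neutral element $e$, in which adding $T_\mu(e)$ is the increasing map $T_\mu$. So $\D$ is a linearly ordered group. It is Archimedean: if $T_\mu(e)>e$ and the increasing sequence $T_\mu^n(e)$ had an upper bound in $\D$, its limit would be a fixed point of $T_\mu$.

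Fact~\ref{fact:holder} gives a strictly increasing homomorphism $\phi:\D\to\R$. Its image is an uncountable subgroup and hence dense. Therefore $\phi$ has no jumps and is continuous. Its image is then a dense interval, so $\phi$ is a homeomorphism onto $\R$. Put $\psi(x)=\phi(F(e;[x]))$. This function is continuous and strictly increasing, $\phi(e)=\psi(e)=0$, and
\begin{equation}\label{eq:sum}
\phi\Bigl(F\bigl(w;\textstyle\sum_js_j[x_j]\bigr)\Bigr)=\phi(w)+\sum_js_j\psi(x_j).
\end{equation}

\emph{Step 4: $\psi$ is a multiple of $\phi$.} Let $h=\psi\circ\phi^{-1}$. By \eqref{eq:sum},
\[
\phi(Q_e(x;r))=h\bigl(\phi(r)+\psi(x)\bigr)-h(\phi(r)).
\]
By \eqref{eq:Q}, this equals its value at $r=e$, which is $h(\psi(x))$. Thus $h(\xi+\theta)=h(\xi)+h(\theta)$ for all $\xi\in\R$ and all $\theta$ in the neighbourhood $\psi(\D)$ of $0$. For arbitrary $\theta$ and large $n$, it follows that $h(\xi+\theta)=h(\xi)+nh(\theta/n)$. The case $\xi=0$ shows that the last term is $h(\theta)$. So $h$ is additive, continuous and strictly increasing, and hence $h(\xi)=\xi/d$ for some $d>0$.

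\emph{Step 5: the damping factor.} Put $\sigma=\phi^{-1}$. By \eqref{eq:local}, \eqref{eq:sum} and Step~4, the degrees satisfy \eqref{eq:lin} in every graph. The semantics is total and $\hat w$ ranges over all of $\R^{\mathcal A}$, so $I-\frac1dG$ is surjective, hence invertible, for every $G$. By Lemma~\ref{lem:eigen}, $d$ is not an algebraic integer. The semantics is therefore $\Sem^{\sigma,d}$.

\emph{Uniqueness.} Let $\Sem^{\sigma,d}=\Sem^{\sigma',d'}$ and $\kappa=\sigma'^{-1}\circ\sigma$. The graph in which one source supports another argument gives $\kappa(\xi+\theta/d)=\kappa(\xi)+\kappa(\theta)/d'$ for all real $\xi,\theta$. Setting $\xi=0$ gives $\kappa(\theta/d)=\kappa(\theta)/d'$. So $\kappa$ is additive and increasing, hence linear, and $d=d'$.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor}\leavevmode
\begin{enumerate}
\item No total semantics, on any interval, satisfies the core characteristics and Impact.
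\item If $\D$ contains an endpoint, then no total semantics on $\D$ satisfies the core characteristics.
\item For $\D=\R$ and $e=0$, the total semantics satisfying the core characteristics and Linearity are exactly those given by $(I-\frac1dG)^{-1}w$, where $d>0$ is not an algebraic integer.
\end{enumerate}
\end{corollary}
\begin{proof}
For 1, combine Theorem~\ref{thm:main} with Theorem~\ref{thm:impact}, applied to the support graph of Example~\ref{ex:clique} with $n>d$. Part 2 is contained in Theorem~\ref{thm:main}.

For 3, the stated semantics clearly satisfy Linearity. Conversely, let $\Sem^{\sigma,d}$ satisfy it. An argument of weight $w$ whose only parent is a supporting source of weight $\sigma(ds)$ has degree $\sigma(\sigma^{-1}(w)+s)$. For $s\ne0$ this affine function of $w$ has no fixed point, so it is a translation. Evaluation at $0$ shows that it is $w\mapsto w+\sigma(s)$. Thus $\sigma$ is additive, hence linear, and it cancels in Definition~\ref{def:sem}.
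\end{proof}

\section{Comparison to previous work}\label{sec:comp}

The direct aggregation formula, its sigmoid version and the characteristics are due to Mossakowski and Neuhaus \cite{MN16}, building on \cite{AB16,ABDV}. So is the method of verifying characteristics from the fixed-point equation, which we reuse for Theorem~\ref{thm:exist}. We add the arithmetic choice of $d$, the exact range of Impact, and the converse.

In \cite{MN18} the same authors give semantics that converge on all graphs. These use only the strongest attacker and supporter, and so violate Reinforcement in the strict form required here. Their divergence theorem for sums concerns iteration and does not conflict with Theorem~\ref{thm:exist}. Potyka \cite{P19} derives convergence conditions from the contraction principle. Alfano et al.\ \cite{A26} give conditions in terms of strongly connected components and balance, and their new semantics deliberately give up the cancellation of equal attacks and supports. Wang and Shen \cite{WS26} obtain convergence on all graphs through bilateral semantics. To our knowledge, none of these works gives a total semantics with the core characteristics, or a classification of such semantics. By Corollary~\ref{cor}, no semantics on $[0,1]$, including those of \cite{AB18,P18,P21}, can be completed to one.

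The matrix $(I-\frac1dG)^{-1}$ also underlies Katz centrality \cite{Katz}. W\k{a}s and Skibski \cite{WS21} axiomatise that centrality on unsigned graphs below the spectral threshold, using axioms that involve sums of centralities. The core characteristics mention only equality, order and limits, so in Theorem~\ref{thm:main} addition itself has to be constructed. Passing from the term condition to an affine structure is a classical idea \cite{FM}, as is the use of H\"older's theorem to obtain a scale. The step specific to this paper is the derivation of the term condition from Continuity on cyclic graphs (Lemmas~\ref{lem:feedback} and~\ref{lem:term}).

\subsection{A Semantics without Neutralisation}

The conclusion of \cite{MN16} asks for a bipolar semantics on a compact interval. For total semantics with the core characteristics, Corollary~\ref{cor} gives a negative answer. The following construction shows that giving up Neutralisation alone removes the obstacle, and also restores Impact. It combines the fractions used in \cite{AB16,ABDV} with ordered weighting \cite{Yag}.

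Let $\D=[0,1]$ and $e=0$. For a multiset $X$ with entries $x_1\ge x_2\ge\cdots$, put $m(X)=\sum_k3^{-k}x_k$. Consider the equations
\begin{equation}\label{eq:owa}
D_a=\frac{w_a+m(X_a)}{1+m(X_a)+m(Y_a)}\qquad(a\in\mathcal A),
\end{equation}
where $X_a$ and $Y_a$ are the multisets of values of $D$ on the supporters and the attackers of $a$.

\begin{proposition}\label{prop:owa}
On every graph, \eqref{eq:owa} has a unique solution in $[0,1]^{\mathcal A}$, and iteration converges to it. The resulting total semantics satisfies all mandatory characteristics except Neutralisation.
\end{proposition}

\section{Conclusion and Future work}\label{sec:concl}

Direct aggregation extends to all graphs exactly when its damping factor is not an algebraic integer. Up to a change of scale, these extensions are the only total semantics with the core characteristics. Table~\ref{tab} summarises the options.

\begin{table}[ht]
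\centering\small
\begin{tabular}{|l|l|l|l|l|}\hline
Semantics & range & graphs covered & Neutralisation & Impact\\\hline\hline
\cite{MN16}, fixed $d$ & $\R$ or $(0,1)$ & $\ind(G)<d$ & yes & yes\\\hline
$\Sem^{\sigma,d}$ & any open interval & all & yes & if $\beta(G)<d$\\\hline
Equation \eqref{eq:owa} & $[0,1]$ & all & no & yes\\\hline
\end{tabular}
\caption{Each semantics satisfies the other twelve mandatory characteristics of Section~\ref{sec:char} on the graphs covered. No total semantics satisfies all fourteen.}\label{tab}
\end{table}

The semantics $\Sem^{\sigma,d}$ is defined by an equation and need not be the limit of the usual iteration. When $\beta(G)>d$, its degrees can be hard to interpret, as Example~\ref{ex:clique} shows. An application that cannot accept this must restrict the graphs or give up a core characteristic.

Our proof of uniqueness uses arguments with arbitrarily many parents. It would be interesting to know how close to direct aggregation a semantics must be if the core characteristics hold only up to a large indegree. Another question is what remains of Theorem~\ref{thm:main} when an attack is allowed to outweigh a support of equal degree.

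\appendix
\section*{Omitted proofs}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
By Lemma~\ref{lem:eigen}, the system \eqref{eq:lin} has exactly one solution $D$ on every graph.

\emph{Conservativity, Causality.} Every term of the sum in the equation for $a$ vanishes, so $D_a=w_a$.

\emph{Equivalence, Initial Monotony.} The sums in the two equations are equal, so the degrees compare as the weights do.

\emph{Reinforcement.} The difference $\hat D'_a-\hat D_a=\frac1d\sum_bg_{ab}(\hat D'_b-\hat D_b)$, taken over the parents of $a$, has nonnegative terms. At least one of them is positive.

\emph{Parent Monotony.} Retained parents contribute nonnegative terms to $\hat D'_a-\hat D_a$, as above. A new supporter $b$ contributes $\hat D'_b/d\ge0$, and a lost attacker $b$ contributes $\hat D_b/d\ge0$.

\emph{Anonymity, Independence.} Renaming a solution gives a solution of the renamed system. Joining two solutions gives a solution for the disjoint union. In both cases uniqueness applies.

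\emph{Neutrality.} If $D_b=e$, then $b$ contributes nothing to any sum, and its equation in $\A|_b$ reads $D_b=e$. So $D$ also solves the system for $\A|_b$.

\emph{Neutralisation, Interchangeability.} The change to $G$ leaves $G\hat D$ unchanged, so $D$ solves the new system.

\emph{Directionality.} Let $U$ consist of $x$ and all arguments from which $x$ is reachable. This set contains the parents of its members and does not contain $a$. In both graphs, the equations for $U$ are therefore those of the same induced subgraph, and they have only one solution.

\emph{Continuity.} The degree vector is obtained by composing $\sigma^{-1}$, a linear map and $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impact}]
We begin with notation for an arbitrary graph $\A$ and argument $b$. Put $D=\Deg_\A$, $D'=\Deg_{\A|_b}$ and $\Delta=\hat D-\hat D'$. For $x\ne b$, subtraction of the equations \eqref{eq:lin} gives
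\begin{equation}\label{eq:delta}
\Delta_x=\frac1d\Bigl(g_{xb}\hat D_b+\sum_{y\ne b}g_{xy}\Delta_y\Bigr).
\end{equation}
Let $N$ be the set of arguments other than $b$ that are unreachable from $b$. It contains the parents of its members, so $D$ and $D'$ solve the same system on $N$. Hence $\Delta$ vanishes on $N$.

\emph{Part 1.} Let the edge from $b$ to $a$ be unambiguous. We show that $\Delta_a$ is a positive multiple of $g_{ab}\hat D_b$, which gives both Impact and Reverse Impact. If $a=b$, then $g_{aa}=1$, since traversing the loop twice is a positive walk. Also $D'_b=e$, so $\Delta_a=\hat D_b$.

Now let $a\ne b$, and let $U$ be the set of arguments other than $b$ that lie on a walk from $b$ to $a$. All parents of members of $U$ lie in $U\cup N\cup\{b\}$. With $c=(g_{xb})_{x\in U}$, equation \eqref{eq:delta} becomes
\[
\bigl(I-\tfrac1dG_U\bigr)\Delta_U=\tfrac1d\hat D_b\,c.
\]
The strongly connected component of each $x\in U$ is balanced. Otherwise we could walk from $x$ to a negative closed walk and back, either traversing it or not. One of the two resulting closed walks at $x$ would be negative. Inserting it into a walk from $b$ to $a$ through $x$ would contradict unambiguity.

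The matrix $|G_U|$ is thus block triangular, and its diagonal blocks are principal submatrices of matrices $|G_C|$ with $C$ balanced. By Fact~\ref{fact:matrix}, $\rho(G_U)\le\beta(G)<d$ and
\[
\Delta_a=\hat D_b\sum_{k\ge0}d^{-k-1}\,(G_U^kc)_a.
\]
Each $(G_U^kc)_a$ is a sum of signs of walks from $b$ to $a$, and hence a nonnegative multiple of $g_{ab}$. For $k=0$ it equals $g_{ab}$. This proves the claim.

\emph{Part 2.} Let $C$ be a balanced component with $\rho(|G_C|)>d$. Fix a member of $C$, and let $\epsilon_x$ be the sign of a walk from it to $x\in C$. By balance, this sign does not depend on the walk. Hence $g_{xy}=\epsilon_x\epsilon_y$ for every edge inside $C$.

Add a source $b$ of weight greater than $e$, with an edge of sign $\epsilon_x$ to each $x\in C$, and apply the notation above to the enlarged graph. A walk from $b$ to $x\in C$ stays in $C$ after its first step, so it has sign $\epsilon_x$. Thus all new edges are unambiguous. Parents of members of $C$ that lie outside $C\cup\{b\}$ belong to $N$. For the vector $v=(\epsilon_x\Delta_x)_{x\in C}$, equation \eqref{eq:delta} gives
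\[
dv=\hat D_b\mathbf 1+|G_C|\,v,\qquad \hat D_b>0.
\]
Impact would imply $v>0$. Since $|G_C|v<dv$, Fact~\ref{fact:matrix} would then give $\rho(|G_C|)<d$, a contradiction.

Finally, adding a source does not change $\beta$. Together with the two parts, this proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:owa}]
The number $m(X)$ is the maximum of $\sum_k3^{-k}x_{\pi(k)}$ over all orderings $\pi$ of $X$. Hence $m$ is strictly increasing in each entry and $\frac12$-Lipschitz for the maximum norm. It also ignores zero entries.

The function $f(w,s,r)=(w+s)/(1+s+r)$ takes values in $[0,1]$ for $w\in[0,1]$ and $s,r\ge0$. Its partial derivatives are
\[
f_w=\frac1{1+s+r},\qquad f_s=\frac{1-f}{1+s+r},\qquad f_r=\frac{-f}{1+s+r}.
\]
Since $|f_s|+|f_r|\le1$, the right-hand side of \eqref{eq:owa} is a $\frac12$-contraction of $[0,1]^{\mathcal A}$. This gives existence, uniqueness and convergence. Since $|f_w|\le1$, the solution is $2$-Lipschitz in $w$, which gives Continuity.

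The right-hand side for $a$ depends only on $w_a$, $X_a$ and $Y_a$. It ignores parents of degree $0$ and equals $w_a$ if there are no others. In the sense of $\prec$, it increases with $w_a$ and with each supporter, and decreases with each attacker. This gives Equivalence, Conservativity, Causality, Initial Monotony and Reinforcement. It also gives Parent Monotony, since adding a parent amounts to raising its degree from $0$. Anonymity, Independence, Neutrality, Interchangeability and Directionality follow from uniqueness, as in the proof of Theorem~\ref{thm:exist}.

For Impact, let the edge from $b$ to $a$ be unambiguous and $D_b>0$. If $a=b$, then the edge is a support and isolation lowers the degree to $0$. Otherwise define $D'$, $N$ and $U$ as in the proof of Theorem~\ref{thm:impact}. Again $D'=D$ on $N$. For $x\in U$, all walks from $b$ to $x$ have a common sign $\epsilon_x$, because they can be continued to $a$ in a common way. Put $\epsilon_b=1$. Then $g_{xy}=\epsilon_x\epsilon_y$ for every edge from $U\cup\{b\}$ into $U$.

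Freeze the value at $b$ to $0$ and the values on $N$ to those of $D$. Iterate \eqref{eq:owa} on $U$, starting from $D$. Zero entries are ignored, so the iterates converge to $D'$ on $U$. By monotonicity and induction, each iterate $v$ satisfies $\epsilon_x(D_x-v_x)\ge0$ on $U$, and so does $D'$. Consequently $\epsilon_ag_{ay}(D_y-D'_y)\ge0$ for all parents $y$ of $a$, strictly for $y=b$. As $\epsilon_a=g_{ab}$, the monotonicity of \eqref{eq:owa} gives Impact.

Neutralisation must fail, by Corollary~\ref{cor}.
\end{proof}

\end{document}
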